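# On the Smoothed Complexity of Softmax Attention at Arbitrary Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Although attention is the basic operation of transformers, its complexity theory is discouraging once the logits are large. Under the Strong Exponential Time Hypothesis (SETH), $n$ tokens require $n^{2-o(1)}$ time already in head dimension $2^{O(\log^* n)}$. This paper determines the dimension at which such hardness becomes stable under noise. We perturb either the queries or the keys by Gaussian noise of relative size $\sigma$, and let an adversary choose the rest of the input afterwards. We prove that attention can then be computed to inverse-polynomial accuracy in $n^{1+o(1)}$ time whenever $d\log(2+1/\sigma)=o(\log n)$, with polylogarithmic dependence on the inverse temperature. For perturbed queries, the same bound holds in autoregressive decoding. For constant $\sigma$ the threshold is sharp: under SETH, dimension $\omega(\log n)$ requires $n^{2-o(1)}$ time. The algorithm rests on a data structure for arbitrary softmax sums whose query time is small on average over a given doubling measure.

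## 1. Introduction

Attention [23] underlies most current sequence models, and its quadratic cost in the context length $n$ has prompted many fast approximations. These include hashing [17], random features [11], and kernel density estimation [25]. Their provable guarantees typically depend on the size of the logits or on other parameters of the instance. This raises the question of when attention can be computed quickly, accurately, and at any temperature.

Fine-grained complexity gives a largely negative answer. Alman and Song [2] obtain $n^{1+o(1)}$ time in head dimension $d=O(\log n)$, provided the entries are small enough to keep the logits at $o(\log n)$. Without that restriction, Gupta, Huang, Saha, Xu and Ye [14] obtain $\widetilde O(n^{2-1/d})$ time for fixed $d$. They also prove an $n^{2-o(1)}$ lower bound under SETH for $d=2^{\Theta(\log^*n)}$. Huang and Chen [15] recently improved the upper bound to $\widetilde O(n^{2-2/(\lfloor d/2\rfloor+1)})$. This is near-linear for $d=2,3$, but its exponent tends to two as $d$ grows.

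The low-dimensional hard instances encode Boolean vectors in the digits of their coordinates. It is therefore natural to ask, in the sense of smoothed analysis [22], whether the hardness survives a small perturbation. Existing results leave this question open. The distributional algorithms of [1, 9] obtain polynomial savings under Gaussian or sub-Gaussian assumptions on both queries and keys. Rounding the vectors to the scale of the noise does not help, because at low temperature a much smaller change can alter the output completely.

We answer the question with an algorithm whose expected running time is
$$
n\cdot\Big(2+\frac1\sigma+\frac{\log(n/\varepsilon)}d\Big)^{O(d)}\log^{O(1)}\big(n(2+\beta)\big).
$$
Here $\sigma$ is the noise level, $\varepsilon$ the accuracy, and $\beta$ the inverse temperature. Only one of the two families of vectors needs to be perturbed. For constant $\sigma$ and polynomially bounded $\beta$ and $1/\varepsilon$, the time is $n\operatorname{polylog}n$ in every fixed dimension and $n^{1+o(1)}$ for all $d=o(\log n)$. We show that this range of dimensions is optimal under SETH. To our knowledge, the upper bound is new even for independent standard Gaussian queries and arbitrary keys.

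The algorithm groups keys whose logits nearly agree wherever either of them matters. A single query may need many groups. However, the queries that need a given group lie in a convex set, and the half-size copies of these sets have bounded overlap. A doubling condition on the query distribution then bounds the average number of groups needed.

Several ingredients have earlier sources. Discarding negligible keys and expanding the remaining exponentials is the approach of [14], and local expansions go back to the fast Gauss transform [13]. Our groups lie in Macbeath regions of a space of affine functions, and the overlap estimate is a relative of the economical cap covering theorems [4, 6]. Hierarchies of Macbeath regions were used for approximate polytope membership in [3], with storage polynomial in the inverse accuracy. Building a search structure from sample queries appears in [12]. The work needed here is to build such a hierarchy in time almost linear in the number of keys, with polylogarithmic dependence on the scale and only singly exponential dependence on $d$.

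Section 2 introduces the model, and Section 3 states the results. Section 4 contains the proofs. Section 5 illustrates the geometry on an explicit example, and Section 6 concludes.

## 2. Preliminaries

Throughout, $C$ denotes an absolute constant that may change between occurrences. Running times count operations on real numbers; finite precision is addressed in Remark 4.9. SETH is assumed against randomized algorithms.

### 2.1 Smoothed attention and softmax sums

Given queries $q_i\in\mathbb R^d$, keys $k_j\in\mathbb R^d$, values $v_j\in[-1,1]^d$ for $i,j\in[n]$, and $\beta>0$, the task is to compute every
$$
A_i=\frac{\sum_j e^{\beta\langle q_i,k_j\rangle}v_j}{\sum_j e^{\beta\langle q_i,k_j\rangle}}
$$
to within $\varepsilon\in(0,1)$ in the maximum norm. We scale all unperturbed queries and keys to have Euclidean norm at most $\sqrt d$, and absorb the scale into $\beta$.

**Assumption 2.1 (Smoothed input).** Let $\sigma\in(0,1]$, and let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors. We distinguish three models.

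- **Smoothed queries.** We have $q_i=\bar q_i+\sigma\xi_i$ for fixed $\bar q_i$. The keys and values may depend on all the noise.
- **Smoothed keys.** We have $k_j=\bar k_j+\sigma\xi_j$ for fixed $\bar k_j$. The queries and values may depend on all the noise.
- **Autoregressive decoding.** Tokens arrive one at a time, and $A_i$, with sums over $j\le i$, is due before the next token. We have $q_i=\bar q_i+\sigma\xi_i$, where $\bar q_i$ is determined by the past, including earlier outputs, and $\xi_i$ is independent of the past. The pair $(k_i,v_i)$ may also depend on $\xi_i$.

All three models will be reduced to one problem. Given affine functions $\ell_1,\dots,\ell_m$ on $\mathbb R^d$ and values $v_j\in[-1,1]^d$, evaluate
$$
Z(x)=\sum_{j=1}^m e^{\ell_j(x)},\qquad F(x)=\frac1{Z(x)}\sum_{j=1}^m e^{\ell_j(x)}v_j .
$$

### 2.2 Doubling measures

We use a form of the affine-invariant doubling condition from Monge–Ampère theory [8, 16], in which the center of the contraction is arbitrary.

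**Definition 2.2 (Doubling measure).** A probability measure $\mu$ on a convex body $\Omega\subset\mathbb R^d$ is *$\Lambda$-doubling* if
$$
\mu(S)\le\Lambda\,\mu\big(\tfrac12(S+z)\big)
$$
for every compact convex $S\subset\Omega$ and every $z\in S$. We always take $\Lambda\ge2^d$.

Repeated contraction of $\Omega$ shows that every convex body inside $\Omega$ has positive measure. The next argument is the one used in [18] for densities comparable to the distance to the boundary.

**Proposition 2.3 (Concave weights).** Suppose that $\mu$ has a density $\rho$ with $w^k\le\rho\le Kw^k$, where $w\ge0$ is concave and $k\ge0$. Then $\mu$ is $K2^{d+k}$-doubling. In particular, the uniform measure on any convex body is $2^d$-doubling.

*Proof.* Concavity gives $w((x+z)/2)\ge w(x)/2$. Hence
$$
\mu\big(\tfrac12(S+z)\big)=2^{-d}\int_S\rho\big(\tfrac{x+z}2\big)\,dx\ge 2^{-d-k}K^{-1}\mu(S).\qquad\square
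$$

## 3. Main Results

Our first result is a data structure for softmax sums. The second gives the smoothed complexity of attention.

### 3.1 Softmax sums under a doubling measure

**Theorem 3.1 (Data structure).** Let $\mu$ be a $\Lambda$-doubling measure on $\Omega$ from which we can sample. Let $\ell_1,\dots,\ell_m$ be arbitrary affine functions with $|\ell_j|\le B$ on $\Omega$, where $B\ge2$. For $\varepsilon\in(0,1)$ and $\gamma\in(0,1/2)$, put
$$
\tau=\lceil\log(4m/\varepsilon)\rceil,\qquad 
\Gamma=\Lambda^C\binom{15\tau+d}{d}\log^C(mB/\gamma).
$$
In time $m\Gamma$ one can build a data structure that has the following properties with probability at least $1-\gamma$.

1. For every $x\in\Omega$, it returns $F(x)$ and $\log Z(x)$ to within $\varepsilon$.
2. Its query time at $x$ is at most $\sum_a w_a\mathbf 1_{U_a}(x)$, where the sets $U_a\subset\Omega$ are compact and convex, $w_a\ge0$, and
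$$
\sum_a w_a\,\mu(U_a)\le\Gamma,\qquad \sum_a w_a\le m\Gamma. \tag{1}
$$

In particular, a query whose law is at most $\kappa\mu$ takes expected time at most $\kappa\Gamma$. The distribution of the query affects only the time, and not the correctness.

### 3.2 Smoothed complexity of attention

**Theorem 3.2 (Upper bound).** Let $n\ge3$. In each model of Assumption 2.1, there is an algorithm that computes all $A_i$ to within $\varepsilon$ with probability at least $1-1/n$, in expected time
$$
n\Big(2+\frac1\sigma+\frac{\log(n/\varepsilon)}d\Big)^{Cd}\log^C\big(n(2+\beta)\big). \tag{2}
$$

**Theorem 3.3 (Lower bounds).** Assume SETH. Let $\delta\in(0,1/2)$, $\beta=n$ and $\varepsilon=1/n$. Attention with smoothed queries, or with smoothed keys, cannot be computed with bounded error in expected time $O(n^{2-\delta})$ in either of the following regimes.

- **(a)** $C_\delta\log n\le d\le\sqrt n$, for any $\sigma\in(0,1]$, where $C_\delta$ depends only on $\delta$.
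- **(b)** $G\le d\le\log n/\log\log n$ and $\sigma\le n^{-G/d}$, where $G=64^{\log^*n}$.

**Corollary 3.4 (Threshold).** Let $\beta$ and $1/\varepsilon$ range over polynomially bounded values. Smoothed attention takes $n^{1+o(1)}$ time whenever $d\log(2+1/\sigma)=o(\log n)$. For fixed $\sigma$ and $d\le\sqrt n$, it takes $n^{1+o(1)}$ time if $d=o(\log n)$, and under SETH it requires $n^{2-o(1)}$ time in the two batch models if $d=\omega(\log n)$.

The corollary follows from the two theorems, because $d\log(1+(\log n)/d)=o(\log n)$ when $d=o(\log n)$. In the dimensions covered by regime (b), the threshold for $d\log(1/\sigma)$ is also correct up to a factor $2^{O(\log^*n)}$.

## 4. Proof of Main Results

### 4.1 Geometry of sections

Let $\varphi=\max_j\ell_j$. The *gap* $g_j=\varphi-\ell_j$ is convex and nonnegative. For $t>0$, define the *section* of $j$ and a norm on affine functions by
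$$
S_j(t)=\{x\in\Omega:g_j(x)\le t\},\qquad 
\|h\|_{j,t}=\max_\Omega\frac{|h|}{g_j+t}.
$$
Since $g_j-g_p=\ell_p-\ell_j$, the bound $\|\ell_j-\ell_p\|_{p,t}\le\eta$ implies
$$
(1-\eta)(g_p+t)\le g_j+t\le(1+\eta)(g_p+t)\quad\text{on }\Omega. \tag{3}
$$
We call $p$ *admissible at level $t$* if $S_p(4t)\ne\emptyset$. In that case $S_p(8t)$ is a convex body. Contracting $S_p(9t)$ toward a point of $S_p(4t)$ also gives
$$
\mu(S_p(9t))\le\Lambda\,\mu(S_p(8t)). \tag{4}
$$

**Lemma 4.1 (One section controls the norm).** If $p$ is admissible at level $t$, then every affine $h$ satisfies $\|h\|_{p,t}\le t^{-1}\max_{S_p(8t)}|h|$.

*Proof.* Let $M$ be the maximum. Fix $x_0\in S_p(4t)$ and $x\in\Omega$, and put $\lambda=4t/(g_p(x)+4t)$. By convexity, $y=(1-\lambda)x_0+\lambda x$ lies in $S_p(8t)$. Therefore
$$
|h(x)|=\frac{|h(y)-(1-\lambda)h(x_0)|}{\lambda}\le\Big(1+\frac{g_p(x)}{2t}\Big)M\le\frac{g_p(x)+t}{t}M.\qquad\square
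$$

A nonnegative affine function on a convex body can be as large as $d+1$ times its value at the centroid. Using this pointwise bound would cost a factor $d^{O(d)}$ and miss the threshold. We use a volume bound instead. Volumes of sets of affine functions refer to Lebesgue measure on their $d+1$ coefficients, which does not depend on the choice of origin.

**Lemma 4.2 (Volume bound at the Santaló point).** Every convex body $S\subset\mathbb R^d$ has an interior point $s$ such that
$$
\operatorname{vol}\{h:h\ge0\text{ on }S,\ h(s)\le1\}\le4^{d+1}\operatorname{vol}\{h:|h|\le1\text{ on }S\}.
$$

*Proof.* Let $s$ be the Santaló point, for which the polar body $K=(S-s)^\circ$ has centroid $0$ [21]. A convex body with centroid $0$ satisfies $\operatorname{vol}(K\cap-K)\ge2^{-d}\operatorname{vol}K$ [19].

Write $h(x)=a-\langle b,x-s\rangle$. The set on the left is $\{0\le a\le1,\ b\in aK\}$, whose volume is $\operatorname{vol}(K)/(d+1)$. The set on the right contains $\{0\le a\le\frac12,\ b\in a(K\cap-K)\}$, whose volume is $2^{-d-1}\operatorname{vol}(K\cap-K)/(d+1)$. $\square$

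For admissible $p$, let $s_p$ be the Santaló point of $S_p(8t)$, and call $\frac12(S_p(8t)+s_p)$ the *core* of $p$. A set of admissible indices is *separated at level $t$* if the balls
$$
\mathcal B_p=\{\ell\text{ affine}:\|\ell-\ell_p\|_{p,t}\le1/400\}
$$
are pairwise disjoint.

**Lemma 4.3 (Bounded overlap of cores).** Let $J$ be separated at level $t$, and put $\omega=83200^{d+1}$. Every point lies in the cores of at most $\omega$ members of $J$. Consequently,
$$
\sum_{p\in J}\mu(S_p(8t))\le\Lambda\omega. \tag{5}
$$

*Proof.* Fix $z\in\Omega$ and set
$$
\mathcal C_z=\{\ell\text{ affine}:\ \ell\le\varphi+t\text{ on }\Omega,\ \ \ell(z)\ge\varphi(z)-17t\}.
$$
Suppose that $z$ lies in the core of $p$. Every $\ell\in\mathcal B_p$ satisfies $|\ell-\ell_p|\le g_p+t$, and $g_p(z)\le8t$. Hence $\mathcal B_p\subset\mathcal C_z$.

Conversely, let $\ell\in\mathcal C_z$ and $h=\ell_p+9t-\ell$. Then $h\ge0$ on $S_p(8t)$ and $h(z)\le26t$. Since $z$ is the midpoint of $s_p$ and a point of $S_p(8t)$, we get $h(s_p)\le52t$. Lemmas 4.2 and 4.1 now give
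$$
\operatorname{vol}\mathcal C_z\le(208t)^{d+1}\operatorname{vol}\{h:|h|\le1\text{ on }S_p(8t)\}\le\omega\operatorname{vol}\mathcal B_p .
$$
At most $\omega$ disjoint balls of this kind fit in $\mathcal C_z$. Thus the measures of the cores sum to at most $\omega$, and doubling yields (5). $\square$

### 4.2 Proof of Theorem 3.1

The *levels* are $t_0,t_0/4,\dots,\tau$, where $t_0$ is the least number of the form $4^i\tau$, $i\ge1$, that is at least $6B$. There are $O(\log B)$ levels.

The sections are not computed explicitly. We observe them through a sample. Let $z_1,z_2,\dots$ be independent with law $\mu$, and set
$$
R=\lceil C\Lambda^3\log(mB/\gamma)\rceil,\qquad N=mR.
$$
The algorithm uses only the first $N$ points. Write $I(S)=\{r\le N:z_r\in S\}$.

**Lemma 4.4 (Good samples).** With probability at least $1-\gamma$, the following statements hold for every index $p$ and every level $t$.

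1. If $p$ is admissible, then the first $R$ terms of the sequence that fall in $S_p(9t)$ include a point of the core of $p$. For each $h=\ell_j-\ell_k$, they also include a point of $S_p(8t)$ at which $|h|\ge\frac12\max_{S_p(8t)}|h|$.
2. For $S=S_p(3t)$ and for $S=S_p(9t)$,
$$\tfrac12N\mu(S)-R\le|I(S)|\le2N\mu(S)+R.$$

*Proof.* Let $x_*$ maximize $|h|$ on $S_p(8t)$. On $\frac34x_*+\frac14S_p(8t)$ we have $|h|\ge\frac12|h(x_*)|$. By doubling and (4), this set and the core each have measure at least $\Lambda^{-3}\mu(S_p(9t))$. Each requirement in part 1 therefore fails with probability at most $e^{-R/\Lambda^3}$.

By Bernstein's inequality, each bound in part 2 fails with probability at most $e^{-3R/8}$. There are $O(m^3\log B)$ requirements in total, so a union bound completes the proof. $\square$

We work on this event from now on. An increasing list $\mathcal L_p$ is *valid at level $t$* if $p$ is admissible and
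$$
|\mathcal L_p|\ge R,\qquad I(S_p(8t))\subset\mathcal L_p\subset I(S_p(9t)).
$$
For a valid list, let $[h]_{p,t}$ be the maximum of $|h(z_r)|/t$ over its first $R$ entries. This seminorm can be evaluated in time $O(dR)$.

The points provided by Lemma 4.4(1) occur among these entries. Indeed, they have index at most $N$ because $|I(S_p(9t))|\ge R$, and they lie in $S_p(8t)$. Together with Lemma 4.1, this gives
$$
\tfrac12\|h\|_{p,t}\le[h]_{p,t}\le10\|h\|_{p,t}\qquad\text{for all }h=\ell_j-\ell_k. \tag{6}
$$

**Construction.** At each level, the indices are partitioned into *groups* and *frozen blocks*. A frozen block stays frozen at all later levels. Each group has a leader $p$ and a list $\mathcal L_p$. We also keep numbers $f_r\le\varphi(z_r)$. To *evaluate $j$ at $r$* means to replace $f_r$ by $\max\{f_r,\ell_j(z_r)\}$.

At level $t_0$ there is one group, $[m]$, with leader $1$ and list $[N]$, and $f_r=\ell_1(z_r)$. We pass from level $T=4t$ to level $t$ in four steps.

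1. **Split.** Scan each group, with leader $p$. An index $j$ joins an existing block of that group if the block's representative $c$ satisfies $[\ell_j-\ell_c]_{p,T}\le1/96$. Otherwise, $j$ becomes the representative of a new block.

2. **Filter.** Evaluate every representative $c$ at every entry of its parent's list $\mathcal L_p$. Once this has been done for all blocks, form
$$
\mathcal L_c(a)=\{r\in\mathcal L_p:f_r-\ell_c(z_r)\le at\},\qquad a\in\{3,8,10\}.
$$

3. **Freeze.** If $|\mathcal L_c(3)|<R$, freeze the block and evaluate all its members at all entries of $\mathcal L_c(3)$. Otherwise, the block is *live* and receives the list $\mathcal L_c=\mathcal L_c(8)$.

4. **Merge.** Register each live block at every $r\in\mathcal L_c(10)$. While some live block is unassigned, start a new group with it, and make its representative $p$ the leader. The leader picks an entry $r\in\mathcal L_p$ that has been picked least often at this level. It then absorbs every unassigned block registered at $r$ whose representative satisfies $[\ell_c-\ell_p]_{p,t}\le1/16$.

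**Lemma 4.5 (Invariants).** The following statements hold at every level $t$.

1. Each member $j$ of a group with leader $p$ satisfies $\|\ell_j-\ell_p\|_{p,t}\le1/3$.
2. The leaders have valid lists and are separated.
3. If some index maximizing $\ell_j(z_r)$ is frozen, then $f_r=\varphi(z_r)$.

Moreover, each group splits into at most $641^{d+1}$ blocks. A block created at level $t$ satisfies
$$
\|\ell_j-\ell_c\|_{c,t}\le1/8\quad\text{for all its members }j, \tag{7}
$$
and if it is frozen, then $\mu(S_c(3t))\le4/m$.

*Proof.* The three invariants hold at level $t_0$ because $t_0\ge6B$. Assume that they hold at level $T=4t$.

*Splitting.* By (3), $g_p+T\le\frac32(g_c+T)\le6(g_c+t)$. By (6), each member of a block satisfies $\|\ell_j-\ell_c\|_{p,T}\le1/48$. These two bounds give (7).

In the seminorm $[\cdot]_{p,T}$, the representatives are more than $1/96$ apart and lie within $10/3$ of $\ell_p$. Comparing volumes in the quotient by the kernel of the seminorm bounds their number by $641^{d+1}$.

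*Filtering.* Let $j$ maximize $\ell_j(z_r)$. If $j$ is already frozen, then $f_r=\varphi(z_r)$. Otherwise, (3) gives $g_p(z_r)\le T/2$ for its leader, so $r\in\mathcal L_p$. By (7), its representative satisfies $g_c(z_r)\le t/7$. In either case, $f_r\ge\varphi(z_r)-t$ when the lists are formed.

For any representative $c$ with parent $p$, (3) also gives $S_c(10t)\subset S_p(8T)$. Therefore
$$
I(S_c(at))\subset\mathcal L_c(a)\subset I(S_c((a+1)t)),\qquad a\in\{3,8,10\}. \tag{8}
$$

*Freezing.* By (8), the representative of a live block is admissible and its list is valid. For a frozen block, $|I(S_c(3t))|<R$, so Lemma 4.4(2) gives $\mu(S_c(3t))\le4R/N=4/m$. If this block contains a maximizer at $z_r$, then $g_c(z_r)\le t/7$ and $r\in\mathcal L_c(3)$. The third invariant follows.

*Merging.* By (6), an absorbed block satisfies $\|\ell_c-\ell_p\|_{p,t}\le1/8$. Combining this with (3) and (7), its members satisfy
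$$
\|\ell_j-\ell_p\|_{p,t}\le\tfrac18\cdot\tfrac98+\tfrac18<\tfrac13 .
$$

Finally, suppose that $p$ becomes a leader before $c$, and that some $\ell$ lies in $\mathcal B_p\cap\mathcal B_c$. With $\eta=1/400$, the function $\varphi-\ell+t$ is within a factor $1\pm\eta$ of both $g_p+t$ and $g_c+t$. Hence
$$
\|\ell_c-\ell_p\|_{p,t}\le\frac{2\eta}{1-\eta}<\frac1{160}.
$$
The entry $r$ picked by $p$ has $g_p(z_r)\le9t$, and therefore $g_c(z_r)\le10t$. By (8), the block of $c$ is registered at $r$. By (6), it passes the test and is absorbed by $p$, a contradiction. $\square$

A sample point may have many blocks registered at it. The next lemma shows that no point is scanned often. Its proof is the greedy load-balancing argument of [5].

**Lemma 4.6 (Load of a sample).** At each level, every entry $r$ is picked at most $2\omega(1+\log_2m)$ times.

*Proof.* By Lemma 4.4(1), each leader has a point of its core in its list. Fix one such point for each leader. By Lemma 4.3, a given sample is fixed for at most $\omega$ leaders.

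Let $H_i$ be the set of leaders that pick an entry already picked at least $2\omega i$ times, and let $i\ge1$. By the greedy rule, the core sample of each member of $H_i$ is also picked at least $2\omega i$ times. There are at least $|H_i|/\omega$ distinct such samples. Each of them is picked by $2\omega$ leaders while its count runs from $2\omega(i-1)$ to $2\omega i-1$, and these leaders belong to $H_{i-1}$.

Thus $|H_{i-1}|\ge2|H_i|$. Since $|H_0|\le m$, the set $H_i$ is empty for $i>\log_2m$. $\square$

**Queries.** Let $E$ be the Taylor polynomial of the exponential of degree $D=15\tau$. For each group $P$ at level $\tau$, with leader $p$, store the coefficients of
$$
\sum_{j\in P}E(\ell_j-\ell_p)\qquad\text{and}\qquad\sum_{j\in P}E(\ell_j-\ell_p)\,v_j .
$$

Given $x$, start with the root group active and $f=\ell_1(x)$. At each subsequent level $t$, compute $\ell_c(x)$ for all blocks of the active groups of level $4t$, and let $f$ be the largest value computed so far. Call such a block *relevant* if $f-\ell_c(x)\le2t$. A relevant live block activates the group into which it was merged. A relevant frozen block is *opened*: we compute $\ell_j(x)$ for all its members.

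**Lemma 4.7 (Search).** After level $t$, every $j$ with $g_j(x)\le t$ lies in an opened block or in an active group. A block opened at level $t$ satisfies $x\in S_c(3t)$. A group active at level $t$ satisfies $x\in S_p(5t)$.

*Proof.* The claims hold at the root. If $g_j(x)\le t$ and $j$ has not been opened, then by induction its block is examined. By (3) and (7), $g_c(x)\le2t$, so the block is relevant.

The induction hypothesis applied to a maximizer, together with (7), shows that $f\ge\varphi(x)-t$ when relevance is tested. Hence every relevant block has $g_c(x)\le3t$. By (3), the leader of an activated group then satisfies $g_p(x)+t\le\frac32\cdot4t$. $\square$

*Proof of Theorem 3.1.* We verify the accuracy, the query time, and the construction time.

*Accuracy.* Set $\widehat w_j(x)=e^{\ell_j(x)}$ for $j$ in an opened block. For $j$ in an active group at level $\tau$, set
$$
\widehat w_j(x)=e^{\ell_p(x)}E\big(\ell_j(x)-\ell_p(x)\big).
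$$
Set $\widehat w_j(x)=0$ for all other $j$. The stored polynomials let us compute $\sum_j\widehat w_j$ and $\sum_j\widehat w_jv_j$.

In an active group, $u=\ell_j(x)-\ell_p(x)$ satisfies $|u|\le(5\tau+\tau)/3=2\tau$. Therefore
$$
e^{-u}|e^u-E(u)|\le e^{4\tau}\Big(\frac{2e\tau}{D+1}\Big)^{D+1}\le e^{-\tau}.
$$
By Lemma 4.7, every omitted index has gap greater than $\tau$. In all cases,
$$
|\widehat w_j(x)-e^{\ell_j(x)}|\le e^{\varphi(x)-\tau}. \tag{9}
$$
These errors sum to at most $\varepsilon Z(x)/4$. Both $F(x)$ and $\log Z(x)$ are thus obtained to within $\varepsilon$.

*Query time.* An active group costs at most $2^{O(d)}\binom{D+d}d$ operations, which we charge to the set $S_p(8t)$. An opened block costs $O(d)$ operations per member, which we charge to $S_c(3t)$. The frozen blocks are disjoint, and each such set has measure at most $4/m$. Summing (5) over the levels gives the first bound in (1). The second holds because each level has at most $m$ groups.

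*Construction time.* By (4), (5) and Lemma 4.4(2), the leaders' lists at one level have total length at most $2N\Lambda^2\omega+mR$. The blocks' lists are longer in total by at most a factor $3\cdot641^{d+1}$, and filtering takes $O(d)$ operations per examined entry.

Splitting and freezing cost $2^{O(d)}mR$. By Lemma 4.6, merging examines each registration $O(\omega\log(2m))$ times, at cost $O(dR)$ each time. Expanding the polynomials costs $m\,d^{O(1)}\binom{D+d}d$. Since $\Lambda\ge2^d$, the total is at most $m\Gamma$.

We stop the construction, and any query, after $m\Gamma$ steps. This has no effect on the event of Lemma 4.4. $\square$

### 4.3 Proof of Theorem 3.2

Write $x_i$ for the perturbed vectors. Let $\mu$ be uniform on the centered ball $\Omega$ of radius
$$
\varrho=\sqrt d+\sigma\big(\sqrt d+\sqrt{6\log n}\big).
$$
Then $\Lambda=2^d$. By Gaussian concentration, all $x_i$ lie in $\Omega$ with probability at least $1-n^{-2}$.

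Since $\operatorname{vol}\Omega\le(2\pi e\varrho^2/d)^{d/2}$, each $x_i$ has density at most $\kappa/\operatorname{vol}\Omega$, where
$$
\kappa=\Big(\frac{e\varrho^2}{d\sigma^2}\Big)^{d/2}.
$$
In the decoding model, this bound holds conditionally on the past. Also $\binom{D+d}{d}\le(e+eD/d)^d$. Hence, for $m\le n$, the quantity $2^{O(d)}\kappa n\Gamma$ is of the form (2).

In the two batch models, the sets $U_a$ may depend on the noise. We therefore need a bound that holds for all convex sets at once.

**Lemma 4.8 (Points in convex sets).** Let $x_1,\dots,x_n$ be independent, with densities at most $\kappa/\operatorname{vol}\Omega$. With probability at least $1-n^{-2}$, every compact convex $S\subset\mathbb R^d$ contains at most
$$
2\cdot8^d\kappa n\frac{\operatorname{vol}S}{\operatorname{vol}\Omega}+C9^d\log n
$$
of these points.

*Proof.* Let $X\neq\emptyset$ be the set of points in $S$, and put $Q=\operatorname{conv}(X-X)$. In the norm with unit ball $Q$ on its span, $X$ has diameter at most one. A maximal $\frac14$-separated subset $X'\subset X$ therefore has at most $9^d$ elements.

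With $Q'=\operatorname{conv}(X'-X')$, we have $Q\subset Q'+\frac12Q$, and hence $Q\subset2Q'$. Thus $X\subset x'+2Q'$ for any $x'\in X'$. The Rogers–Shephard inequality $\operatorname{vol}(S-S)\le4^d\operatorname{vol}S$ [21] shows that this set has volume at most $8^d\operatorname{vol}S$.

The set $x'+2Q'$ is determined by one of at most $n^{9^d}$ tuples of indices. Condition on the points in such a tuple. The number of other points in the set exceeds twice its mean plus $u$ with probability at most $e^{-3u/8}$. Take $u=C9^d\log n$ and apply a union bound. $\square$

*Proof of Theorem 3.2.* Take $\gamma$ to be $n^{-2}$ divided by the number of structures built. The exceptional events have total probability at most $3n^{-2}$. Because every call is truncated, they contribute negligibly to the expected time.

**Smoothed queries.** Apply Theorem 3.1 to $\ell_j(x)=\beta\langle x,k_j\rangle$. By (1) and Lemma 4.8, the $n$ queries take total time $2^{O(d)}(\kappa+\log n)n\Gamma$.

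**Autoregressive decoding.** Following [7], build a structure for each dyadic interval of tokens as soon as it is complete, using fresh samples and accuracy $\varepsilon/5$. The total construction time is $O(n\Gamma\log n)$.

The indices $j<i$ form $O(\log n)$ such intervals. Query each of them, treat token $i$ directly, and average the answers with weights proportional to the estimated partition functions. The resulting error is at most $\varepsilon/5+e^{2\varepsilon/5}-1\le\varepsilon$.

These structures are determined before $\xi_i$ is drawn. By (1), each call takes conditional expected time at most $\kappa\Gamma$.

**Smoothed keys.** Here the keys $x_i=k_i$ are the evaluation points, and the queries index the affine functions. We need the transposed sums $\sum_i\widehat w_j(x_i)\,(1,v_i)$ for all $j$.

Run the search at every $x_i$. For each group at level $\tau$, accumulate the moments $e^{\ell_p(x_i)}x_i^\alpha\,(1,v_i)$, $|\alpha|\le D$, over the points that activate it. Then pair these moments with the coefficients of $E(\ell_j-\ell_p)$ for each member $j$. Opened blocks are handled directly. The time bound is the same as for smoothed queries. If $\ell_j(x_i)\le0$ for all $i,j$, then by (9) each sum has error at most $ne^{-\tau}$.

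It remains to normalize the functions. Let $M_j^*=\max_i\beta\langle q_j,k_i\rangle$, and suppose that we know numbers $M_j\in[M_j^*,M_j^*+\Delta]$. Initially, $M_j=\beta\sqrt d\varrho$ and $\Delta=2\beta\sqrt d\varrho$. Put
$$
\theta=2\log(4n),\qquad\lambda=\min\{1,\theta/\Delta\},\qquad 
\ell_j(x)=\lambda\big(\beta\langle q_j,x\rangle-M_j\big).
$$
Then $\ell_j(x_i)\le0$, and $Z_j=\sum_ie^{\ell_j(x_i)}$ is at least $e^{-\theta}$. Use the accuracy parameter $\varepsilon e^{-\theta}$, for which $\tau=O(\log(n/\varepsilon))$. The transposed sums for index $j$ then have error at most $\varepsilon Z_j/4$.

If $\lambda=1$, their ratio gives $A_j$ to within $\varepsilon$. Otherwise, the estimate $\widehat Z_j$ satisfies
$$
e^{\lambda(M_j^*-M_j)}\le2\widehat Z_j\le4n\,e^{\lambda(M_j^*-M_j)}.
$$
Replacing $M_j$ by $M_j+\lambda^{-1}\log(2\widehat Z_j)$ therefore halves $\Delta$. After $O(\log(2+\beta\sqrt d\varrho))$ rounds, we reach $\lambda=1$. $\square$

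**Remark 4.9 (Finite precision).** Counting bit operations adds a factor polynomial in $d$, $\log(n/\varepsilon)$, and the input precision. Every decision that the construction makes about a sample is determined by signs of expressions $(\ell_j-\ell_k)(z_r)-at$, with $a$ in a fixed finite set. With high probability, no sample is within inverse-polynomial distance of the corresponding hyperplanes. The samples can therefore be truncated without changing the construction.

The perturbed inputs may be rounded with error at most $1/(2dn)$. By Steiner's formula, enlarging a convex subset of $\Omega$ by this distance adds at most $\operatorname{vol}(\Omega)/n$ to its volume, which (1) absorbs. The polynomials can be handled in exact rational arithmetic. Only the exponentials and logarithms need rounding, after the running maximum has been subtracted.

### 4.4 The hard regime

We first observe that smoothed attention approximates maximum inner products of the unperturbed vectors.

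**Lemma 4.10 (Maximum inner products).** Let $a_i,a'_j\in[-1,1]^d$ for $i,j\in[n]$. One successful attention computation in either batch model, with $\beta=n$ and $\varepsilon=1/n$, estimates every $\max_j\langle a_i,a'_j\rangle$ to within
$$
2\sigma\sqrt{8d\log n}+(d+\log n)/n,
$$
except with probability $2n^{-2}$.

*Proof.* Use the $a_i$ as queries and the $a'_j$ as both keys and values, and add the noise. By the Gaussian tail bound, with the stated probability no inner product changes by more than $\sigma\sqrt{8d\log n}$.

A softmax distribution has entropy at most $\log n$. The softmax average of the perturbed inner products is therefore within $(\log n)/\beta$ of their maximum. The same average of the unperturbed inner products equals $\langle a_i,A_i\rangle$, which we know to within $d\varepsilon$. $\square$

*Proof of Theorem 3.3.* **(a)** Rubinstein [20] proves the following under SETH. For every $\delta>0$ there are $\eta,c>0$ such that a $(1+\eta)$-approximate closest pair between two $n$-point subsets of $\{0,1\}^{d_0}$, with $d_0=\lceil c\log n\rceil$, cannot be found in time $O(n^{2-\delta/2})$. Distances are Hamming distances.

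Choose $\alpha>0$ so small that a Hamming ball of radius $\alpha\log n$ has at most $\sqrt n$ points. If the optimum is at most $\alpha\log n$, enumeration finds it in time $\widetilde O(n^{3/2})$.

Otherwise, encode the bits as signs, repeat each coordinate $u=\lfloor d/d_0\rfloor$ times, and pad with zeros. A pair at distance $r$ then has inner product $u(d_0-2r)$. By Lemma 4.10, we can estimate each nearest-neighbor distance to within $O(d_0\sqrt{(\log n)/d})$. This error is at most $\frac12\eta\alpha\log n$ once $d\ge C_\delta\log n$. Select the point with the smallest estimate and find its nearest neighbor by a linear scan. The result is a $(1+\eta)$-approximate closest pair.

**(b)** Under SETH, for some $c=c(\delta)$, detecting an orthogonal pair between two $n$-point subsets of $\{0,1\}^{\lceil c\log n\rceil}$ cannot be done in time $O(n^{2-\delta/2})$ [24].

We use the following encoding of Chen [10]. For all sufficiently large $b$ and $L$, put $M=L^{6^{\log^*b}b}$. There are a map $\psi:\{0,1\}^{bL}\to\{0,\dots,M\}^L$ and a set $V\subset\{0,\dots,LM^2\}$ such that
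$$
\langle x,y\rangle=0\iff\langle\psi(x),\psi(y)\rangle\in V.
$$
The map is computable in polynomial time, and $V$ in time $M^{O(1)}$.

Take $L=7^{\log^*n}$ and $u=\lfloor d/(L+1)^2\rfloor\ge d/(8L^2)$. After padding, split each vector into $u$ pieces of length $bL$, where $b=\Theta((\log n)/(uL))\to\infty$. Then $\log M=o((\log n)/u)$, so $|V|^u=n^{o(1)}$.

For each $(w_1,\dots,w_u)\in V^u$, consider
$$
-\sum_{s=1}^u\big(\langle\psi(x^s),\psi(y^s)\rangle-w_s\big)^2 .
$$
Expanding the squares writes this as an inner product of integer vectors of dimension at most $d$, with entries bounded by $M^6$. An orthogonal pair exists exactly when the maximum is zero for some tuple.

After both vectors are divided by $M^6$, the gap to be detected is $M^{-12}=n^{-o(1/u)}$. For large $n$ we have $G\ge8L^2+2$, and hence $\sigma\le n^{-1/u}(\log n)^{-2}$. The error in Lemma 4.10 is thus $o(M^{-12})$. It follows that $n^{o(1)}$ attention computations, each repeated $O(\log n)$ times, decide the instance. $\square$

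## 5. A Model Problem

The following example shows why Lemma 4.3 concerns the cores and not the sections themselves.

**Example 5.1 (Keys on a circle).** Let $\Omega$ be the unit disc. Consider the limit of many keys equally spaced on the unit circle, so that $\varphi(x)=\beta|x|$, and let $t\le\beta$. In polar coordinates $(r,\alpha)$, the key at angle $\theta$ has gap $\beta r(1-\cos(\alpha-\theta))$. Its sections are bounded by parabolas with focus at the origin.

A maximal separated family has angular spacing of order $\sqrt{t/\beta}$. The number of its sections that contain a point at radius $r$ is of order
$$
\min\{r^{-1/2},\sqrt{\beta/t}\}.
$$
At the origin, this overlap grows polynomially with $\beta$. Its average over the disc stays bounded at every temperature, in agreement with (5).

## 6. Conclusion

We determined the dimension threshold for almost-linear attention under constant noise. With either the queries or the keys perturbed, attention is almost linear for $d=o(\log n)$ and, under SETH, essentially quadratic for $d=\omega(\log n)$. The upper bound combines the overlap estimate of Lemma 4.3 with a hierarchy built from samples of a doubling measure. For perturbed queries, it also covers autoregressive decoding.

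These results are asymptotic. The constants in the exponent of (2) are large, and we make no claim about speed at the head dimensions used in practice. Open questions include the exact exponent when $d=c\log n$, the removal of the factor $2^{O(\log^*n)}$ from Theorem 3.3(b), and online decoding when only the keys are perturbed.
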